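# SHARP DIMENSION-FREE LOWER BOUNDS FOR SKEW-SYMMETRIC LIPSCHITZ EQUILIBRIUM PROBLEMS AND THEIR RESOLVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method of Wang, Zhou and Song evaluates the resolvent of a bifunction $F$ at every iteration. For $F(x,y)=g(y)-g(x)$ this takes one convex program. We show that the situation is very different for general skew-symmetric bifunctions that are convex and $L$-Lipschitz in the second variable. At each step a method may learn the entire functions $F(x,\cdot)$ and $F(\cdot,x)$ at one point $x$. For odd $n$, the best equilibrium gap that $n$ steps can guarantee, over all dimensions and all closed convex sets in a ball of radius $R$, is exactly $LR/\sqrt{2(n+1)}$, with or without randomization. The hard sets are nonnegative parts of Euclidean balls of large dimension. In the same worst-case sense, the error in computing the resolvent with parameter $r$ at a feasible point has order $rL/\sqrt n$. For odd $n$ we also determine the exact duality gap for Lipschitz concave-convex games.

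**Key words.** Equilibrium problem; Resolvent; Viscosity approximation method; Saddle point; Oracle complexity.

**AMS subject classifications.** 47H05, 47J25, 90C47, 90C60

## 1. Introduction and Preliminaries.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. For $F:C\times C\to\mathbf R$ we write
$$EP(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$
The usual hypotheses on $F$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

LEMMA 1.1 ([1, 4]). *Suppose that* (A1)–(A4) *hold, $r>0$ and $x\in H$. Then exactly one point $z=T_rx\in C$ satisfies*
$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$

The mapping $T_r$ is the resolvent of $F$. By (A2) and the inequality $4\langle a,b\rangle\le\|a+b\|^2$, the point $z=T_rx$ satisfies
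$$F(y,z)\le\frac1r\langle y-z,z-x\rangle\le\frac1{4r}\|y-x\|^2\quad\text{for all }y\in C.\tag{1.1}$$

Extending a method of Takahashi and Takahashi [10], Wang, Zhou and Song [13] studied the iteration
$$\begin{cases}u_n=T_{r_n}x_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\mu Su_n+(1-\mu)P_C(u_n-\lambda_nAu_n)\big),\end{cases}\tag{1.2}$$
where $f$ is a contraction, $S$ is nonexpansive and $A$ is inverse-strongly monotone. They point out that $T_r$ is difficult to evaluate. Both their worked example and their Remark 3.3 use a bifunction $F(x,y)=g(y)-g(x)$. In that case $T_rx$ minimizes $g+\|\cdot-x\|^2/(2r)$ over $C$, so one convex program suffices.

These bifunctions satisfy (A2) with equality. We ask how much of their tractability is due to this symmetry. Let $\mathcal S_L(C)$ be the class of all $F$ such that
$$F(x,y)=-F(y,x),\qquad F(x,\cdot)\text{ is convex and $L$-Lipschitz on }C$$
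for all $x,y\in C$. Its members satisfy (A1)–(A4). We measure the quality of $p\in C$ by
$$\operatorname{gap}_F(p)=\sup_{y\in C}F(y,p)=-\inf_{y\in C}F(p,y).$$
This number is nonnegative and vanishes exactly on $EP(F)$.

The functions $F(p,\cdot)$ and $F(\cdot,p)$ are called *sections*. An *$n$-step method* knows $C$ and $L$, chooses $p_1,\dots,p_n\in C$ successively, and receives both sections at each $p_t$. It then returns a point $p\in C$. No limit is placed on its computations. A randomized method also uses a random seed. In the lower bounds $C$ is compact, and the rules of a method are understood to be measurable functions of the seed and of the answers, which range over the continuous functions on $C$.

Such a method can solve any convex program built from the sections it has received. The model therefore covers proximal-like and extragradient methods [6, 11], exact best responses, and implementations of (1.2) that use these as inner loops.

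The projected subgradient method with averaging gives $\operatorname{gap}_F(p)\le LR/\sqrt{n+1}$ when $C$ lies in a ball of radius $R$. This bound is optimal for minimizing a convex function $g$ from values and subgradients [8, 5]. Those lower bounds do not apply here, because one section of $g(y)-g(x)$ reveals $g$ up to a constant.

For saddle point problems, Ouyang and Xu [9] proved lower bounds for first-order methods, and Zhang, Hong and Zhang [16] also allowed proximal steps. Their examples have a bilinear coupling, for which proximal steps achieve the rate $O(1/n)$ [3]. Boţ, Csetnek and Sedlmayer [2] obtained $O(1/n)$ even for couplings that are nonsmooth in one variable, provided the gradient in the other variable is Lipschitz. To our knowledge, no lower bound of larger order than $1/n$ was known when both sections are available.

We prove that the correct order is $1/\sqrt n$ and find the exact constant. In the worst case, complete sections save only a factor of two in the number of steps over single subgradients.

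Our construction uses three known ideas. The first is Wald's game of naming the larger number [12], a version of which was used against the double oracle algorithm in [15]. The others are the shifted coordinate functionals of Nemirovsky and Yudin [8] and randomly hidden directions, as in [14]. The new ingredient is a concave-convex version of Wald's game in which the undiscovered coordinates cancel from both sections at every argument.

The upper bound comes from a classical procedure, in which one player takes subgradient steps and the other responds optimally; compare [7, 17]. We include the proof in order to count the sections.

LEMMA 1.2. *Let $X,Y$ be nonempty bounded closed convex sets in Hilbert spaces, with $X$ contained in a ball of radius $R$. Let $G:X\times Y\to\mathbf R$ be concave and $L$-Lipschitz in $x$, and convex and continuous in $y$. From $2m-1$ successively chosen sections one can compute $\bar x\in X$ and $\bar y\in Y$ such that*
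$$G(x,\bar y)-G(\bar x,y)\le\frac{LR}{\sqrt m}\quad\text{for all }x\in X,\ y\in Y.$$

*Proof.* A convex $L$-Lipschitz function on a convex set has a convex $L$-Lipschitz extension to the whole space. Hence it has a subgradient of norm at most $L$ at every point of the set.

Let $x_1$ be the projection of the center of the ball onto $X$, so that $\|x_1-x\|\le R$ on $X$. Put $\tau=R/(L\sqrt m)$. Given $x_k$, let $y_k$ minimize $G(x_k,\cdot)$, which is possible by weak compactness. Take a supergradient $\xi_k$ of $G(\cdot,y_k)$ at $x_k$ with $\|\xi_k\|\le L$, and set $x_{k+1}=P_X(x_k+\tau\xi_k)$. Then
$$\begin{aligned}G(x,y_k)-G(x_k,y)&\le G(x,y_k)-G(x_k,y_k)\le\langle\xi_k,x-x_k\rangle\\&\le\frac{\|x_k-x\|^2-\|x_{k+1}-x\|^2}{2\tau}+\frac{\tau L^2}2 .\end{aligned}$$
The sum over $k\le m$ is at most $LR\sqrt m$. By Jensen's inequality, the averages of $x_1,\dots,x_m$ and of $y_1,\dots,y_m$ have the stated property. Computing them requires $G(x_k,\cdot)$ for $k\le m$ and $G(\cdot,y_k)$ for $k<m$. $\square$

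We write $x(j)$ for the $j$th coordinate of $x\in\mathbf R^d$ and $e_j$ for the $j$th unit vector. We also put $t_+=\max\{t,0\}$ and
$$C_d(R)=\{x\in\mathbf R^d_+:\|x\|\le R\}.$$

## 2. Main result.

THEOREM 2.1. *Let $L,R>0$ and let $n$ be a positive odd integer.*

(1) *If $C$ lies in a ball of radius $R$, there is a deterministic $n$-step method whose output satisfies*
$$\operatorname{gap}_F(p)\le\frac{LR}{\sqrt{2(n+1)}}\quad\text{for every }F\in\mathcal S_L(C).$$

(2) *For each $\varepsilon\in(0,1)$ there is a dimension $d=O(n^8\varepsilon^{-5})$ with the following property. For every randomized $n$-step method on $C=C_d(R)$, some $F\in\mathcal S_L(C)$ satisfies*
$$\mathbf E\operatorname{gap}_F(p)\ge(1-\varepsilon)\frac{LR}{\sqrt{2(n+1)}}.$$

*Proof.* The argument has five steps.

**Step 1.** *Assertion* (1) *holds.*

Apply Lemma 1.2 with $G=F$, $X=Y=C$ and $m=(n+1)/2$, and return $p=(\bar x+\bar y)/2$. For $y\in C$, convexity and skew-symmetry give
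$$2F(y,p)\le F(y,\bar y)-F(\bar x,y)\le LR/\sqrt m .$$
Since $2\sqrt m=\sqrt{2(n+1)}$, this proves (1).

**Step 2.** *Construction of a concave-convex function $K$.*

Steps 2–4 will be used again in Section 3, so we allow general parameters. Fix an even integer $N\ge2$ and numbers $\eta\in(0,1/2)$ and $\sigma\ge1$. Put
$$h=\frac\eta{2N},\qquad M=\left\lceil\frac{64N^6\sigma^2}{\eta^5}\right\rceil,\qquad d=NM.$$
Split $\{1,\dots,d\}$ into blocks $B_1,\dots,B_N$ of size $M$. An *instance* consists of
$$j_k\in B_k,\qquad s_k\in I_k:=[(2k-2)h,(2k-1)h),\qquad k=1,\dots,N.$$
On $\mathbf R^d_+$ define
$$\ell_k(x)=x(j_k)+s_k,\qquad \phi_{-1}=\phi_0=1,\qquad \phi_k=\min\{\phi_{k-2},\ell_k\}.$$
Each $\phi_k$ is concave, and $0\le\phi_k\le\phi_{k-2}\le1$. For $a,b\in[0,1]$ let
$$\theta(a,b)=\int_0^{\min\{a,\eta\}}(b-s)_+\,ds,$$
and define
$$K(x,y)=\sum_{\substack{1\le k<N\\k\text{ odd}}}\phi_k(x)\big(\phi_{k-1}(y)-\phi_{k+1}(y)\big)+\theta\big(\phi_{N-1}(x),\phi_N(y)\big).\tag{2.1}$$
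If the $\phi_k$ are read as tail probabilities, the sum is the probability that an odd number named by the first player exceeds an even number named by the second. The small term $\theta$ produces the cancellation in Step 3.

Fix $y$ and put $b=\phi_N(y)$. The coefficients of the $\phi_k(x)$ in the sum are nonnegative and add up to $1-b$. The function $\theta(\cdot,b)$ is concave, nondecreasing and $b$-Lipschitz, and it vanishes at $0$. Hence $0\le K\le1$, the function $K(\cdot,y)$ is concave, and
$$|K(x,y)-K(x',y)|\le\max_{k\text{ odd}}|x(j_k)-x'(j_k)|.\tag{2.2}$$

Now fix $x$ and put $a=\phi_{N-1}(x)$. Rearranging (2.1) gives
$$K(x,y)=\phi_1(x)-\sum_{\substack{2\le k<N\\k\text{ even}}}\big(\phi_{k-1}(x)-\phi_{k+1}(x)\big)\phi_k(y)-\psi(\phi_N(y)),$$
where $\psi(b)=ab-\theta(a,b)$. The coefficients in this sum are nonnegative and add up to $\phi_1(x)-a\le1-a$. Since $\psi'(b)=a-\min\{a,b,\eta\}$, the function $\psi$ is concave, nondecreasing and $a$-Lipschitz. Hence $K(x,\cdot)$ is convex, and
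$$|K(x,y)-K(x,y')|\le\max_{k\text{ even}}|y(j_k)-y'(j_k)|.\tag{2.3}$$

Let $w'=\sum_{k\text{ odd}}e_{j_k}$, $w''=\sum_{k\text{ even}}e_{j_k}$ and $w=w'+w''$. From (2.1) and $0\le\theta\le\eta$ we obtain
$$K(w',y)=K(w,y)\ge1-\phi_N(y),\qquad K(x,w'')=K(x,w)\le\eta.\tag{2.4}$$

**Step 3.** *Undiscovered coordinates cancel from the sections.*

For $1\le l\le N$ put
$$\Sigma_l(x,y)=\sum_{\substack{1\le k<l\\k\text{ odd}}}\phi_k(x)\big(\phi_{k-1}(y)-\phi_{k+1}(y)\big).$$
We claim that if $l$ is odd and $x(j_l)\le h$, then
$$K(x,y)=\Sigma_l(x,y)+\theta\big(\phi_l(x),\phi_{l-1}(y)\big)\quad\text{for every }y\in\mathbf R^d_+,\tag{2.5}$$
and that if $l$ is even and $y(j_l)\le h$, then
$$K(x,y)=\Sigma_l(x,y)+\theta\big(\phi_{l-1}(x),\phi_l(y)\big)\quad\text{for every }x\in\mathbf R^d_+.\tag{2.6}$$
Both identities rest on the fact that
$$\ell_k\ge s_k\ge2lh\quad\text{on }\mathbf R^d_+\quad\text{whenever }k>l.\tag{2.7}$$

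To prove (2.5), put $a=\phi_l(x)$ and $b=\phi_N(y)$. Then $a\le\ell_l(x)<2lh\le\eta$. By (2.7), $\phi_k(x)=a$ for all odd $k\ge l$. The corresponding terms of (2.1) telescope, so
$$\begin{aligned}K(x,y)-\Sigma_l(x,y)&=a\big(\phi_{l-1}(y)-b\big)+\int_0^a(b-s)_+\,ds\\&=\int_0^a\big(\phi_{l-1}(y)-\min\{b,s\}\big)\,ds.\end{aligned}$$
For $s\le a$, (2.7) gives $\min\{b,s\}=\min\{\phi_{l-1}(y),s\}$. The last integrand therefore equals $(\phi_{l-1}(y)-s)_+$, which proves (2.5).

To prove (2.6), put $b=\phi_l(y)<2lh$. By (2.7), $\phi_k(y)=b$ for all even $k\ge l$, so the terms of the sum in (2.1) with $k>l$ vanish. Moreover, $\theta(a,b)$ depends on $a$ only through $\min\{a,b\}$, and (2.7) gives
$$\min\{\phi_{N-1}(x),b\}=\min\{\phi_{l-1}(x),b\}.$$
This proves (2.6).

In either formula, the whole section is determined by the query point, the functions $\ell_1,\dots,\ell_{l-1}$, and the single value of $\ell_l$ at the query point.

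**Step 4.** *With high probability, $n$ steps discover at most $n$ coordinates.*

In this step $n$ is any integer with $1\le n<N$. Consider a randomized procedure which chooses $x_t,y_t\in C_d(\sigma)$ and receives $K(x_t,\cdot)$ and $K(\cdot,y_t)$, for $t=1,\dots,n$. It then returns $x_{n+1},y_{n+1}\in C_d(\sigma)$. Draw all $j_k$ and $s_k$ uniformly, independently of each other and of the seed. We claim that, with probability at least $1-\eta$,
$$\ell_k(x_{n+1})\le\eta\quad\text{and}\quad\ell_k(y_{n+1})\le\eta\qquad\text{for all }n<k\le N.\tag{2.8}$$

A single real value of $\ell_k$ could encode the index $j_k$. The random shift $s_k$ prevents this, as the following simulation shows.

Draw $j_k\in B_k$ and $c_k\in I_k$ uniformly and independently, and put $s_1=c_1$. At step $t$ the functions $\ell_1,\dots,\ell_t$ are already defined. Let $q_t=x_t$ if $t+1$ is odd, and $q_t=y_t$ otherwise.

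Answer the query by the right-hand sides of (2.5) and (2.6), taking for $l$ the odd and the even member of $\{t,t+1\}$, respectively. These expressions involve $\ell_{t+1}$ only through the number $\ell_{t+1}(q_t)$, and we substitute $c_{t+1}$ for that number. Then define $s_{t+1}\in I_{t+1}$ by
$$s_{t+1}\equiv c_{t+1}-q_t(j_{t+1})\pmod h.\tag{2.9}$$
For $k>n+1$ put $s_k=c_k$.

By induction, the simulated pair $(x_t,y_t)$ depends only on the seed, on $j_1,\dots,j_{t-1}$ and on $c_1,\dots,c_t$. This has two consequences.

First, condition on the seed, on all the $j_k$ and on $c_1,\dots,c_t$. Then $s_1,\dots,s_t$ and $q_t(j_{t+1})$ are fixed, and (2.9) makes $s_{t+1}$ uniform on $I_{t+1}$. Thus the simulated instance has the required distribution and is independent of the seed.

Second, $j_k$ is independent of $(x_t,y_t)$ whenever $k\ge t$. Put $\delta=\eta h/(2N)=\eta^2/(4N^2)$. A point of $C_d(\sigma)$ has at most $\sigma^2/\delta^2$ coordinates exceeding $\delta$. Hence the event
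$$x_t(j_k)\le\delta,\quad y_t(j_k)\le\delta\qquad(1\le t\le n+1,\ t\le k\le N)\tag{2.10}$$
fails with probability at most $2N^2\sigma^2/(\delta^2M)\le\eta/2$. The event
$$c_k\ge(2k-2)h+\delta\qquad(1\le k\le N)\tag{2.11}$$
fails with probability at most $N\delta/h=\eta/2$.

Suppose that both events occur. Then $c_{t+1}-q_t(j_{t+1})\in I_{t+1}$, so (2.9) gives $\ell_{t+1}(q_t)=c_{t+1}$. Since $\delta\le h$, Step 3 shows that every simulated answer is the true answer for the constructed instance. The simulated run is therefore the true run. Finally, (2.10) with $t=n+1$ gives (2.8), because $\delta+s_k<2kh\le\eta$.

**Step 5.** *Assertion* (2) *holds.*

For $\rho>0$ define
$$F(x,y)=\frac{L\rho}{\sqrt2}\Big[K\Big(\frac x\rho,\frac y\rho\Big)-K\Big(\frac y\rho,\frac x\rho\Big)\Big].\tag{2.12}$$
This bifunction is skew-symmetric, and it is convex in $y$ by Step 2. The maxima in (2.2) and (2.3) involve disjoint sets of coordinates, and
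$$\max_{k\text{ odd}}|v(j_k)|+\max_{k\text{ even}}|v(j_k)|\le\sqrt2\,\|v\|\quad\text{for all }v\in\mathbf R^d.$$
Thus $F\in\mathcal S_L(\mathbf R^d_+)$. By (2.4),
$$F(\rho w,y)\ge\frac{L\rho}{\sqrt2}\big(1-\eta-\phi_N(y/\rho)\big)\quad\text{for all }y\in\mathbf R^d_+.\tag{2.13}$$

Now choose
$$N=n+1,\qquad\eta=\varepsilon/3,\qquad\sigma=\sqrt N,\qquad\rho=R/\sqrt N.$$
Then $d=O(n^8\varepsilon^{-5})$ and $\rho w\in C_d(R)$. An $n$-step method for $F$ defines a procedure as in Step 4, with $x_t=y_t=p_t/\rho$ and $x_{n+1}=y_{n+1}=p/\rho$. With probability at least $1-\eta$ we have $\phi_N(p/\rho)\le\ell_N(p/\rho)\le\eta$, and then (2.13) yields
$$\operatorname{gap}_F(p)\ge(1-2\eta)\frac{LR}{\sqrt{2N}}.$$
The gap is always nonnegative, and $(1-\eta)(1-2\eta)\ge1-\varepsilon$. The asserted bound therefore holds on average over the instances, and hence for at least one of them. $\square$

The theorem has the following two consequences.

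COROLLARY 2.2. *For $\varepsilon>0$, let $n(\varepsilon)$ be the least number of steps that guarantees an expected gap of at most $\varepsilon$ for every $F\in\mathcal S_L(C)$, in every dimension and for every $C$ contained in a ball of radius $R$. Then*
$$\frac{L^2R^2}{2\varepsilon^2}-2\le n(\varepsilon)\le\frac{L^2R^2}{2\varepsilon^2}+1.$$
*The upper bound is achieved by a deterministic method.*

*Proof.* Put $Q=L^2R^2/(2\varepsilon^2)$. For the upper bound, apply Theorem 2.1(1) to the least positive odd $n$ with $n+1\ge Q$. Conversely, if $n$ steps suffice, so do $n'$ steps, where $n'$ is the odd member of $\{n,n+1\}$. Theorem 2.1(2) forces $n'+1\ge Q$. $\square$

COROLLARY 2.3. *Let $n\ge1$ and $\varepsilon\in(0,1)$. There is a dimension $d$ such that every randomized $n$-step method on $C_d(1)$ has $\mathbf E\operatorname{gap}_F(p)\ge1-\varepsilon$ for some continuous skew-symmetric $F$ satisfying* (A1)–(A4) *and $|F|\le1$.*

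*Proof.* We may assume that $n$ is odd. Take $R=1$ and $L=\sqrt{2(n+1)}$ in Step 5. The factor $L\rho/\sqrt2$ in (2.12) equals $1$, and $0\le K\le1$. $\square$

REMARK 2.4. The lower bound concerns the worst case over feasible sets and dimensions, and we have not optimized $d$. Nonnegativity of the coordinates is essential to our proof, through (2.7). We do not know whether the same lower bound holds when $C$ is a full Euclidean ball.

## 3. Applications.

We first determine the cost of the resolvent step in (1.2).

THEOREM 3.1. *Let $r,L>0$ and $n\ge1$.*

(1) *For every $C$ and every $x\in C$, there is a deterministic $n$-step method such that*
$$\|p-T_rx\|\le\frac{2rL}{\sqrt{n+1}}\quad\text{for every }F\in\mathcal S_L(C).$$

(2) *There is a dimension $d$, bounded by a polynomial in $n$, such that every randomized $n$-step method on $C=C_d(rL)$ satisfies*
$$\mathbf E\|p-T_r0\|\ge\frac{rL}{5\sqrt{n+1}}\quad\text{for some }F\in\mathcal S_L(C).$$

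*Proof.* (1) This is the standard subgradient estimate for a strongly monotone problem. Put $z=T_rx$. Lemma 1.1 gives $\|z-x\|^2\le rF(z,x)\le rL\|z-x\|$, so $\|z-x\|\le rL$.

Start with $p_1=x$. Choose a subgradient $\xi_t$ of $F(p_t,\cdot)$ at $p_t$ with $\|\xi_t\|\le L$, and set
$$v_t=x-r\xi_t,\qquad p_{t+1}=P_C\Big(\frac{tp_t+v_t}{t+1}\Big).$$
By (1.1),
$$r\langle\xi_t,z-p_t\rangle\le rF(p_t,z)\le\langle p_t-z,z-x\rangle,$$
so $\langle p_t-z,v_t-z\rangle\le0$. Since $\|v_t-z\|\le2rL$, it follows that
$$(t+1)^2\|p_{t+1}-z\|^2\le t^2\|p_t-z\|^2+4r^2L^2.$$
Summing over $t\le n$ proves (1) with $p=p_{n+1}$.

(2) Use the random bifunction (2.12) with
$$N=2(n+1),\qquad\eta=\frac1{25},\qquad\rho=\frac{\sqrt2\,rL}N,\qquad\sigma=\frac{rL}\rho=\frac N{\sqrt2}.$$
Then $\|\rho w\|=\rho\sqrt N=rL/\sqrt{n+1}$, so $\rho w\in C$. For $z=T_r0$, inequality (1.1) gives
$$F(\rho w,z)\le\frac{\rho^2N}{4r}=\frac12\cdot\frac{L\rho}{\sqrt2}.$$
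Comparing with (2.13), we find $\phi_N(z/\rho)\ge\frac12-\eta$. Hence $\ell_k(z/\rho)\ge\frac12-\eta$ for every even $k$.

By (2.8), with probability at least $1-\eta$ we have $\ell_k(p/\rho)\le\eta$ for all $k>n$. In that case
$$z(j_k)-p(j_k)\ge\rho\Big(\frac12-2\eta\Big)\quad\text{for all even }k\text{ with }n<k\le N.$$
There are at least $N/4$ such indices, so $\|p-z\|\ge(1-4\eta)\rho\sqrt N/4$. Since $(1-\eta)(1-4\eta)>4/5$, averaging over the instances proves (2). $\square$

We turn to zero-sum games. Let $X$ and $Y$ be nonempty closed convex sets contained in balls of radii $R_1$ and $R_2$. Let $\mathcal G(X,Y)$ consist of the functions $G:X\times Y\to\mathbf R$ that are concave and $L_1$-Lipschitz in $x$, and convex and $L_2$-Lipschitz in $y$. In one step a method now chooses $(x,y)\in X\times Y$ and receives $G(x,\cdot)$ and $G(\cdot,y)$. Its output $(\bar x,\bar y)\in X\times Y$ is measured by the duality gap
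$$\Delta_G(\bar x,\bar y)=\sup_{x\in X}G(x,\bar y)-\inf_{y\in Y}G(\bar x,y).$$

THEOREM 3.2. *Let $L_1,L_2,R_1,R_2>0$, let $n$ be a positive odd integer, and put $\Lambda=\min\{L_1R_1,L_2R_2\}$.*

(1) *For all $X,Y$ as above, there is a deterministic $n$-step method such that*
$$\Delta_G(\bar x,\bar y)\le\Lambda\sqrt{\frac2{n+1}}\quad\text{for every }G\in\mathcal G(X,Y).$$

(2) *For each $\varepsilon\in(0,1)$ there is $d=O(n^8\varepsilon^{-5})$ such that every randomized $n$-step method on $X=C_d(R_1)$, $Y=C_d(R_2)$ satisfies*
$$\mathbf E\,\Delta_G(\bar x,\bar y)\ge(1-\varepsilon)\Lambda\sqrt{\frac2{n+1}}\quad\text{for some }G\in\mathcal G(X,Y).$$

*Proof.* Put $m=(n+1)/2$. For (1), apply Lemma 1.2 to $G$ if $\Lambda=L_1R_1$, and to $(y,x)\mapsto-G(x,y)$ otherwise.

For (2), take the random function $K$ of Steps 2–4 with $N=2m$, $\sigma=\sqrt m$ and $\eta=\varepsilon/3$. Set
$$G(x,y)=\frac\Lambda{\sqrt m}\,K\Big(\frac{\sqrt m\,x}{R_1},\frac{\sqrt m\,y}{R_2}\Big).$$
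By Step 2, $G\in\mathcal G(X,Y)$. Since $\|w'\|=\|w''\|=\sqrt m$, we have $R_1w'/\sqrt m\in X$ and $R_2w''/\sqrt m\in Y$. Testing the duality gap at these points and using (2.4) and (2.8), we obtain
$$\Delta_G(\bar x,\bar y)\ge(1-2\eta)\frac{\Lambda}{\sqrt m}$$
with probability at least $1-\eta$. As $\Delta_G\ge0$, averaging over the instances completes the proof. $\square$

REMARK 3.3. By Theorem 3.1, computing one point $u_n$ of (1.2) to a small accuracy $\varepsilon$ takes on the order of $(r_nL/\varepsilon)^2$ sections, in the worst case over dimensions, feasible sets and $F\in\mathcal S_L(C)$. In the setting of [13, Remark 3.3], one section is enough. Thus the reduction of the resolvent step to a single convex program does not extend to skew-symmetric bifunctions. Likewise, Theorem 3.2 shows that the rate $O(1/n)$ of [2, 3] cannot be extended, uniformly over dimensions and feasible sets, to couplings that are merely Lipschitz in both variables. This remains true when each player can solve every proximal or best-response subproblem exactly.
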